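# Minimax Rates and Critical Bag Sizes for Distribution Regression under Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations must each bag contain before distribution regression is as accurate as regression on known distributions? We answer this question for the distribution-free model of Póczos, Rinaldo, Singh, and Wasserman (2013), which has Hölder densities, a Hölder regression functional, and a doubling meta-distribution. We determine the exact exponent of the critical bag size in the original $L^1$ metric and in $L^2$. Both critical sizes are polynomially smaller than the size needed to estimate one density at the relevant resolution. The upper bounds come from an exhaustive search that groups all bags jointly. In $L^2$ we obtain the minimax rate for every number of bags and every bag size, up to logarithms. In $L^1$ we obtain it outside one intermediate range, whose endpoints we locate exactly. A multivariate moment-matching construction shows that $L^1$ needs polynomially larger bags than $L^2$ when the sample space has high dimension.

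## 1 Introduction

Distribution regression predicts a response from a density that is seen only through a sample, called a bag. The usual nonparametric estimator reconstructs each density from its own bag and averages the responses of nearby reconstructions. When the densities form a set of low intrinsic dimension, many bags come from almost the same density. Analyzing those bags together can help, although the grouping is unknown.

Suppose there are $n$ labeled bags and one test bag, each of size $m$. The densities are $\alpha$-Hölder on $[0,1]^k$, their law has doubling dimension $d$, and the regression functional is $\beta$-Hölder. With known densities, the optimal mean absolute error has order $n^{-\beta/(2\beta+d)}$. We call this the one-stage rate. For $\alpha=1$ and the $L^1$ metric, Póczos et al. (2013) attain it when
$$m\gtrsim n^{(k+2)(\beta+d+1)/(2\beta+d)}.$$
For smaller bags their bound is $m^{-\beta/\{(k+2)(\beta+d+1)\}}$. They leave lower bounds to future work. To our knowledge, the necessary bag size in this model has remained unknown.

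Put $\gamma=k/\alpha$. We show that the critical bag size in $L^r$ is $n^{a_r+o(1)}$, where
$$a_1=\frac{2+(\gamma-2\beta)_+}{2\beta+d},\qquad a_2=\frac{2+(\gamma/2-\beta)_+}{2\beta+d}.\tag{1}$$
Above this exponent the one-stage rate is attainable. Below it, every estimator loses a polynomial factor. In $L^2$, the minimax risk for all $n$ and $m$ is, up to logarithms,
$$n^{-\beta/(2\beta+d)}+m^{-\beta/2}+(nm^2)^{-\beta/(4+d+\gamma)}.\tag{2}$$
If $\gamma\le2\beta$, the first two terms give the rate in both metrics, and the dimension $k$ drops out of the exponents.

## 2 Related Work

**Distribution regression.** We use the model and loss of Póczos et al. (2013), with constants normalized and with $\alpha<1$ also allowed. Oliva et al. (2014) use the $L^2$ distance and basis projections. Kim and Kim (2026) give semi-supervised guarantees. In these upper bounds, the bag size enters through the error of one reconstructed distribution. A separate literature studies kernels on Hilbert embeddings under source and capacity conditions (Szabó et al., 2016; Mücke, 2021; Bachoc et al., 2023). There a single bag estimates its embedding at rate $m^{-1/2}$. Densities in $L^1$ or $L^2$ have no such estimate, so those results do not cover our model.

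**Clustering and testing with little information per sample.** High-dimensional Gaussian clusters can be recovered before their centers can be estimated (Ndaoud, 2022; Even et al., 2024). Our $L^2$ criterion adapts exact $K$-means, as analyzed by Even et al., to sparse counts and to populations without separated clusters. The $L^1$ criterion applies the minimum-distance method of Yatracos (1985) to the whole vector of densities; see also Devroye and Lugosi (2001). The last term in (2) reflects the product trade-off in likelihood-free hypothesis testing (Gerber and Polyanskiy, 2024). Its proof uses random-sign perturbations in the manner of Ingster (1987).

**Moment matching.** Priors with equal moments give lower bounds for $L^1$ norms and tolerant testing (Lepski et al., 1999; Cai and Low, 2011; Canonne et al., 2022). We match joint moments across polynomially many densities in order to conceal which of them are neighbors.

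## 3 Pooled Distribution Regression

### 3.1 Sampling model and prediction target

Fix integers $k,d\ge1$, exponents $\alpha,\beta\in(0,1]$, a constant $\Lambda\ge1$, and $r\in\{1,2\}$. Let $\mathcal D$ be the set of densities on $[0,1]^k$ with $|p(y)-p(y')|\le\|y-y'\|_\infty^\alpha$. Every $p\in\mathcal D$ satisfies $p\le2$.

The pairs $(p_i,Y_i)$, $0\le i\le n$, are i.i.d., with $p_i\sim\Pi$ and $\mathbb E(Y_i\mid p_i)=f(p_i)$. Given these pairs, the points $X_{il}\sim p_i$, $1\le l\le m$, are independent. We observe all $n_+=n+1$ bags and the responses $Y_1,\dots,Y_n$. The target is $f(p_0)$.

**Assumption 1.** *The law $\Pi$ is supported on $\mathcal D$, and $|Y_i|\le1$. For all $p,p'\in\operatorname{supp}\Pi$ and $0<s<t$,*
$$|f(p)-f(p')|\le\|p-p'\|_r^\beta,\qquad \Pi\{B_r(p,t)\}\le\Lambda(t/s)^d\,\Pi\{B_r(p,s)\},$$
*where $B_r$ denotes a closed $L^r$ ball.*

The minimax risk is
$$R_r(n,m)=\inf_{\widehat f}\,\sup\,\mathbb E|\widehat f-f(p_0)|.$$
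The supremum covers all models satisfying Assumption 1, and estimators may be randomized. Constants $c,C$ depend only on $k,d,\alpha,\beta,\Lambda$.

### 3.2 Pooled partition estimator

Choose a resolution $\rho\in(0,1)$ and put $M=\lceil\Lambda(4/\rho)^d\rceil$. The estimator divides the bags, including the test bag, into at most $M$ groups without looking at the responses.

For $r=1$, let $\mathcal G\subset\mathcal D$ be a smallest $\rho$-net in $L^1$. Let $\mathcal Q$ consist of the vectors $g\in\mathcal G^{n_+}$ with at most $M$ distinct entries. Each pair $g,g'\in\mathcal Q$ defines a vector of sets $A_i=\{g_i>g_i'\}$. Write $\mathcal A$ for the collection of these vectors, and choose
$$\widehat g\in\arg\min_{g\in\mathcal Q}\max_{A\in\mathcal A}\left|\sum_{i=0}^n\left(\int_{A_i}g_i-\frac1m\sum_{l=1}^m\mathbf 1\{X_{il}\in A_i\}\right)\right|.\tag{3}$$
Bags with the same fitted density form a group.

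For $r=2$, divide $[0,1]^k$ into $D=\lceil\rho^{-1/\alpha}\rceil^k$ congruent cubes. Retain an independent $\operatorname{Poisson}(m/2)$ number of points from each bag. For a set $I$ of bags, let $N_{Ij}$ count their retained points in cube $j$. Call $I$ *admissible* if
$$\max_jN_{Ij}\le\tau_I:=8\{m|I|/D+\log(n_+D)\}.$$
Among partitions $\mathcal I$ into at most $M$ admissible groups, maximize
$$S(\mathcal I)=\sum_{I\in\mathcal I}\frac1{|I|}\sum_{j=1}^DN_{Ij}(N_{Ij}-1).\tag{4}$$
Use a single group if a Poisson size exceeds $m$ or no such partition exists. Admissibility stops the search from rewarding bags that happen to share one cube.

> **Algorithm 1: Pooled partition regression**
>
> **Input:** training bags and responses, test bag, metric index $r$, resolution $\rho$.
>
> 1. List the $n_+$ bags in uniformly random order.
> 2. Partition them by (3) if $r=1$ and by (4) if $r=2$.
> 3. Return the mean training response in the group of the test bag, or zero if that bag is alone.

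## 4 Minimax Rates

### 4.1 Attainable risk

**Theorem 1 (Risk of the pooled estimator).** *For $n\ge2$ and $m\ge1$, define*
$$\rho_1=\max\left\{n^{-\frac1{2\beta+d}},\ \sqrt{\frac{\log n}{m}},\ (nm)^{-\frac1{2+d+\gamma}}\right\},$$
$$\rho_2=\max\left\{n^{-\frac1{2\beta+d}},\ \sqrt{\frac{\log n}{m}},\ \left(\frac{\log^2n}{nm^2}\right)^{\frac1{4+d+\gamma}}\right\}.$$
*Then $R_r(n,m)\le C\rho_r^\beta$. When $\rho_r<1$, Algorithm 1 with $\rho=\rho_r$ attains this bound.*

A typical group holds about $n\rho^dm$ points. In $L^1$, the third entry makes this pooled size at least $\rho^{-2-\gamma}$, which is enough to estimate one density to accuracy $\rho$. In $L^2$, it makes the product of the pooled size and the bag size at least $\rho^{-4-\gamma}$. The second condition can hold even when the density of the group cannot be estimated. Appendices A–C give the proof.

### 4.2 Lower bound in both metrics

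**Theorem 2 (Minimax lower bound).** *There is $\Lambda_0=\Lambda_0(k,d,\alpha)$ such that, for $\Lambda\ge\Lambda_0$, $r\in\{1,2\}$, and all $n,m\ge1$,*
$$R_r(n,m)\ge c\left\{n^{-\beta/(2\beta+d)}+m^{-\beta/2}+(nm^2)^{-\beta/(4+d+\gamma)}\right\}.$$

Theorems 1 and 2 establish (2). The three terms come from noise in the responses, noise in the test bag, and ignorance of the directions in which the densities vary. Appendix D gives the constructions.

## 5 Critical Bag Size

### 5.1 Hidden neighborhoods in $L^1$

Two densities can be close in $L^1$ and still differ substantially on a small set. Such sparse differences can mask the diffuse differences that affect the response. The learner then cannot tell which responses to average.

**Theorem 3 (Additional obstruction in $L^1$).** *Let $\Lambda\ge\Lambda_0$. For every $\delta>0$ there is $\delta'>0$ such that, for all sufficiently large $n$,*
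$$m\le n^{\frac{2+\gamma-2\beta}{2\beta+d}-\delta}\quad\Longrightarrow\quad R_1(n,m)\ge n^{-\frac{\beta}{2\beta+d}+\delta'}.$$

The proof in Appendix E applies even if the learner is told which bags have identical densities.

### 5.2 Exact exponents

**Corollary 1.** *Let $\Lambda\ge\Lambda_0$ and $m=\lceil n^a\rceil$ with $a>0$ fixed.*

1. *If $a>a_r$, then $R_r(n,m)\asymp n^{-\beta/(2\beta+d)}$. If $a<a_r$, the risk exceeds this rate by a positive power of $n$.*
2. *The relation $R_1(n,m)=n^{o(1)}\{n^{-\beta/(2\beta+d)}+m^{-\beta/2}\}$ holds if and only if*
$$a\le\frac2{d+\gamma}\qquad\text{or}\qquad a\ge\frac{2+\gamma-2\beta}{2\beta+d}.\tag{5}$$

When $\gamma\le2\beta$, every $a$ satisfies (5). Table 1 compares the critical exponents with the earlier sufficient condition. It also lists $(2+\gamma)/(2\beta+d)$, the exponent needed to estimate one density from its own bag to accuracy $n^{-1/(2\beta+d)}$.

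*Table 1: Bag-size exponents for $\alpha=\beta=1$ and $d=2$.*

| | $k=2$ | $k=4$ | $k=10$ |
|---|---|---|---|
| Sufficient in Póczos et al. (2013) | 4 | 6 | 12 |
| Estimating each density separately | 1 | 3/2 | 3 |
| Critical in $L^1$ | 1/2 | 1 | 5/2 |
| Critical in $L^2$ | 1/2 | 3/4 | 3/2 |

## 6 Discussion and Limitations

Low intrinsic dimension reduces both the number of responses and the number of observations needed per bag. When $\gamma>2\beta$, the metric determines the size of the second saving. At the critical bag size, an $L^1$ group has just enough points to estimate its density, whereas an $L^2$ group has polynomially fewer.

We have not determined the $L^1$ risk exponent when (5) fails. In that range it is bounded by Theorems 1–3. The upper bounds also contain logarithms that may be removable. Both criteria use exhaustive search and known parameters, and we do not know whether a polynomial-time method attains (1). The upper bounds use only the covering numbers implied by doubling. The lower bounds assume integer $d$, a sufficiently large fixed $\Lambda$, and a test bag of the same size as the training bags.

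# Appendices

Appendix A reduces prediction to finding a good partition. Appendices B and C prove Theorem 1 for $r=1$ and $r=2$. Appendix D proves Theorem 2. Appendix E proves Theorem 3 and Corollary 1.

## A From partitions to predictions

The risk of Algorithm 1 is at most 2, and the zero predictor has risk at most 1. We may therefore assume $\rho=\rho_r<1$.

The diameter of $\mathcal D$ is at most 2, so doubling gives $\Pi\{B_r(p,\rho/2)\}\ge\Lambda^{-1}(\rho/4)^d$ for $p\in\operatorname{supp}\Pi$. A maximal subset of the support with pairwise distances above $\rho$ thus has at most $M$ elements. The balls of radius $\rho$ around them cover the support.

**Lemma 1.** *Let $I(i)$ be the group of bag $i$ in Algorithm 1. Attach any random function $c_I$ to each group, and put $e_i=\|p_i-c_{I(i)}\|_r$ and $\bar e=n_+^{-1}\sum_ie_i$. Then*
$$\mathbb E|\widehat f-f(p_0)|\le2(\mathbb E\bar e)^\beta+\sqrt{2M/n_+}.$$

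*Proof.* Let $\widehat f_i$ be the mean of $Y_j$ over $j\in I(i)\setminus\{i\}$, or zero for a singleton. The random ordering makes the errors $|\widehat f_i-f(p_i)|$ exchangeable. The risk therefore equals their expected average.

Condition on the densities, the bags, and the randomization. The partition is then fixed, and the $Y_j$ are independent with means $f(p_j)$ and variances at most one. For $i\in I$ with $|I|\ge2$, the conditional expected error is at most
$$\frac1{|I|-1}\sum_{j\in I\setminus\{i\}}(e_i^\beta+e_j^\beta)+\sqrt{2/|I|}.$$
For a singleton it is at most $1\le\sqrt{2/|I|}$. The sum over $i$ is at most $2\sum_ie_i^\beta+\sum_I\sqrt{2|I|}$. Apply Jensen's inequality to the first sum and Cauchy–Schwarz to the second. ∎

Since $\rho\ge n^{-1/(2\beta+d)}$, we have $\sqrt{M/n_+}\le C\rho^\beta$. Theorem 1 follows once we find centers with
$$\mathbb E\bar e\le C\rho.\tag{A.1}$$

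## B Upper bound in $L^1$

Condition on $p=(p_0,\dots,p_n)$. For vectors of densities, write
$$\bar d(g,g')=\frac1{n_+}\sum_i\|g_i-g_i'\|_1,\qquad g(A)=\frac1{n_+}\sum_i\int_{A_i}g_i.$$
Put $\widehat P(A)=(n_+m)^{-1}\sum_{i,l}\mathbf 1\{X_{il}\in A_i\}$ and $\Delta=\max_{A\in\mathcal A}|\widehat P(A)-p(A)|$.

Replace each $p_i$ by the center of a covering ball that contains it, and replace each center by a nearest element of $\mathcal G$. This gives $g^*\in\mathcal Q$ with $\bar d(g^*,p)\le2\rho$. In particular, $|g^*(A)-p(A)|\le\rho$ for every $A$.

Let $A_i^\circ=\{\widehat g_i>g_i^*\}$. The optimality of $\widehat g$ in (3) gives
$$\bar d(\widehat g,g^*)=2\{\widehat g(A^\circ)-g^*(A^\circ)\}\le4\max_{A\in\mathcal A}|g^*(A)-\widehat P(A)|\le4\rho+4\Delta.\tag{B.1}$$

Each $\widehat P(A)$ averages $n_+m$ independent indicators. Hoeffding's maximal inequality yields
$$\mathbb E\Delta\le\sqrt{\frac{\log(2|\mathcal Q|^2)}{2n_+m}}.$$
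A bounded $\alpha$-Hölder class on $[0,1]^k$ has sup-norm metric entropy $O(\rho^{-k/\alpha})$ (Kolmogorov and Tikhomirov, 1959). Hence
$$\log|\mathcal Q|\le n_+\log M+M\log|\mathcal G|\le C(n\log n+\rho^{-d-\gamma}).$$
Taking the fitted densities as centers and using (B.1),
$$\mathbb E\bar e=\mathbb E\bar d(\widehat g,p)\le6\rho+C\left(\frac{\log n}m+\frac{\rho^{-d-\gamma}}{nm}\right)^{1/2}.$$
For $\rho=\rho_1$ the right side is at most $C\rho$, which proves (A.1). ∎

## C Upper bound in $L^2$

### C.1 A truncated Poisson inequality

**Lemma 2.** *Let $N_1,\dots,N_D$ be independent Poisson variables with means $\lambda_j\le\lambda$, and let $\tau\ge\max(\lambda,1)$. Put*
$$Z_j=\{(N_j-\lambda_j)^2-N_j\}\mathbf 1\{N_j\le\tau\}.$$
*Then $|\mathbb EZ_j|\le\sqrt2\,\lambda\Pr(N_j>\tau)^{1/2}$. For every $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_j(Z_j-\mathbb EZ_j)\Big|\le C(\lambda\sqrt{Dx}+\tau x).$$

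*Proof.* Before truncation, the variable has mean zero and variance $2\lambda_j^2$. Cauchy–Schwarz gives the first claim. For the second, we show that
$$\mathbb E\{Z_j^2e^{|Z_j|/(8\tau)}\}\le C\lambda_j^2.\tag{C.1}$$

Suppose $\lambda_j\le1$. Then $|Z_j|\le\tau N_j+1$, so the exponential is at most $e^{N_j+1}$. If $N_j\le1$, then $|Z_j|\le2\lambda_j$. If $N_j=v\ge2$, then $|Z_j|\le v^2$, and this event has probability at most $\lambda_j^2/v!$. Summing over $v$ proves (C.1).

Suppose $\lambda_j>1$, and put $\xi=N_j-\lambda_j$. The Poisson moment bounds $\mathbb E\xi^8\le C\lambda_j^4$ and $\mathbb EN_j^4\le C\lambda_j^4$ give $\mathbb EZ_j^4\le C\lambda_j^4$. Also,
$$|Z_j|\le\tau+\xi^2\mathbf 1\{|\xi|\le\tau\}.$$
Bernstein's inequality gives $\Pr(|\xi|\ge v)\le2e^{-3v^2/(8\tau)}$ for $0\le v\le\tau$. Hence $\mathbb Ee^{|Z_j|/(4\tau)}\le C$, and Cauchy–Schwarz proves (C.1).

The inequality $e^v\le1+v+v^2e^{|v|}/2$ now gives
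$$\mathbb Ee^{s(Z_j-\mathbb EZ_j)}\le e^{Cs^2\lambda^2}\qquad\text{for }|s|\le1/(8\tau).$$
Independence and the Chernoff bound complete the proof. ∎

### C.2 Decomposition of the score

If $m<12\log n_+$, then $\rho_2\ge c$ and the theorem is immediate. Otherwise, some Poisson size exceeds $m$ with probability at most $n_+e^{-m/6}\le1/n_+$. Extend the bags to infinite samples for the analysis, and condition on the densities.

The counts of bag $i$ in cube $j$ are then independent Poisson variables with means
$$\lambda_{ij}=\frac m2\int_{\text{cube }j}p_i\le\theta:=m/D.$$
Let $\lambda_i\in\mathbb R^D$ be the vector of means and $\xi_i$ the vector of centered counts. For a nonempty set $I$, put $\bar\lambda_I=|I|^{-1}\sum_{i\in I}\lambda_i$ and $\xi_I=\sum_{i\in I}\xi_i$. With Euclidean norms, define
$$W_I=\sum_{i\in I}\|\lambda_i-\bar\lambda_I\|^2,\qquad L_I=\sum_{i\in I}\langle\lambda_i-\bar\lambda_I,\xi_i\rangle,\qquad Q_I=\frac1{|I|}\sum_j(\xi_{Ij}^2-N_{Ij}).$$
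Substituting $N_{Ij}=|I|\bar\lambda_{Ij}+\xi_{Ij}$ into (4) gives
$$S(\mathcal I)=\sum_i\{\|\lambda_i\|^2+2\langle\lambda_i,\xi_i\rangle\}-\sum_{I\in\mathcal I}(W_I+2L_I-Q_I).\tag{C.2}$$
The first sum is the same for every partition.

Put $\ell=\log(n_+D)$, so $1\le\ell\le C\log n$, and put $x_I=3|I|\ell$. The coefficients of $L_I$ are bounded by $\theta$ in absolute value, and its variance is at most $\theta W_I$. By Bernstein's inequality, with probability at least $1-2e^{-x_I}$,
$$2|L_I|\le2\sqrt{2\theta W_Ix_I}+\tfrac23\theta x_I\le\tfrac12W_I+15\theta|I|\ell.\tag{C.3}$$

The Poisson tail bound gives
$$\Pr(N_{Ij}>\tau_I)\le(e/8)^{\tau_I}\le(n_+D)^{-8}.\tag{C.4}$$
Apply Lemma 2 with $\lambda=\theta|I|$, $\tau=\tau_I$, and $x=x_I$. By (C.4), the truncated means sum to at most $\tau_I$ in absolute value. Truncation changes nothing when $I$ is admissible. Thus, with probability at least $1-2e^{-x_I}$, either $I$ is inadmissible or
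$$|Q_I|\le C\{\theta\sqrt{D|I|\ell}+\theta|I|\ell+\ell^2\}.\tag{C.5}$$
There are at most $n_+^s$ sets of size $s$. A union bound shows that, with probability $1-O(1/n)$, (C.3) and (C.5) hold for all admissible sets.

### C.3 Comparison with the covering partition

Let $\mathcal I^*$ group the bags according to the covering balls of Appendix A. It depends only on the densities. By (C.4), all its groups are admissible with probability $1-O(1/n)$.

On the intersection of the preceding events, the selected partition $\widehat{\mathcal I}$ satisfies $S(\widehat{\mathcal I})\ge S(\mathcal I^*)$. Equations (C.2), (C.3), and (C.5), together with $\sum_I\sqrt{|I|}\le\sqrt{Mn_+}$, give
$$\sum_{I\in\widehat{\mathcal I}}W_I\le3\sum_{I\in\mathcal I^*}W_I+C\{\theta n_+\ell+\theta\sqrt{DMn_+\ell}+M\ell^2\}.\tag{C.6}$$

Let $h_i$ be the cubewise average of $p_i$, and let $\bar h_I$ be the mean of the $h_i$ over $I$. Then
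$$\|p_i-h_i\|_\infty\le\rho,\qquad\sum_{i\in I}\|h_i-\bar h_I\|_2^2=4DW_I/m^2.$$
Cubewise averaging contracts $L^2$, and a mean minimizes the sum of squared distances. The last sum is therefore at most $|I|\rho^2$ for $I\in\mathcal I^*$. Multiplying (C.6) by $4D/(m^2n_+)$ yields
$$\frac1{n_+}\sum_i\|h_i-\bar h_{I(i)}\|_2^2\le3\rho^2+C\left\{\frac\ell m+\sqrt{\frac{DM\ell}{nm^2}}+\frac{DM\ell^2}{nm^2}\right\}.$$
Since $DM\le C\rho^{-d-\gamma}$, the right side is at most $C\rho^2$ for $\rho=\rho_2$. With centers $\bar h_I$, we obtain $\bar e\le C\rho$ on this event. Always $\bar e\le2$, and the complementary event has probability $O(1/n)=O(\rho)$. This proves (A.1). ∎

## D Lower bounds in both metrics

### D.1 A family of doubling models

Fix a nonzero function $\psi$ on $\mathbb R^k$ that is 1-Lipschitz in the sup norm, vanishes outside $[0,1]^k$, and has integral zero. Then $|\psi|\le1/2$. For a cube $F$, let $\psi_F$ be $\psi$ composed with the affine map from $F$ to $[0,1]^k$.

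Choose cubes $E_1,\dots,E_d$ of side $1/(2d)$, with disjoint interiors, in $[0,1/2]^k$. Given an amplitude $A\le1/4$, put $J=\lfloor(2A)^{-1/\alpha}/2\rfloor\ge1$. Tile $[1/2,1]^k$ by $D=J^k\asymp A^{-\gamma}$ *fine cubes* $F_1,\dots,F_D$. For $x\in[0,1]^d$ and $u\in[-A,A]^D$, define
$$p_{x,u}=1+\frac{(2d)^{-\alpha}}2\sum_{l=1}^dx_l\psi_{E_l}+\sum_{j=1}^Du_j\psi_{F_j}.$$
Each bump has $\alpha$-Hölder constant at most $1/2$, and any two points meet at most two bumps. Hence $p_{x,u}\in\mathcal D$. With $|u|_r=(D^{-1}\sum_j|u_j|^r)^{1/r}$, disjointness gives
$$\|p_{x,u}-p_{x',u'}\|_r\asymp\|x-x'\|_\infty+|u-u'|_r.\tag{D.1}$$
Neither the probability of a fine cube nor the density outside the fine cubes depends on $u$. A point in $F_j$, rescaled to $[0,1]^k$, has conditional density $1+u_j\psi$.

For integers $G\ge4$ and $b\ge1$, put $\rho=1/G$ and define the set of *sites*
$$\mathcal X=\left\{\rho\Big(g+\frac h{2b}\Big):g\in\{0,\dots,G-1\}^d,\ h\in\{0,\dots,b-1\}^d\right\}.$$
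Sites with the same $g$ form a *block*.

**Lemma 3.** *Suppose the vectors $u(x,\sigma)\in[-A,A]^D$, indexed by $\mathcal X\times\{\pm1\}$, satisfy $|u(x,\sigma)|_r\le2\rho$. Suppose also that, for $x,x'$ in the same block,*
$$|u(x,\sigma)-u(x',\sigma)|_r\le\rho/b,\qquad|u(x,\sigma)-u(x',-\sigma)|_r\ge\rho.$$
*Draw $(x,\sigma)$ uniformly, set $p=p_{x,u(x,\sigma)}$, and let $Y\in\{\pm1\}$ have mean $c_0\rho^\beta\sigma$. For a sufficiently small constant $c_0\le1/4$, this model satisfies Assumption 1 whenever $\Lambda\ge\Lambda_0(k,d,\alpha)$.*

*Proof.* Distinct sites are at least $\rho/(2b)$ apart, and distinct blocks are at least $\rho/2$ apart. By (D.1), the distance between two of the densities is comparable to
$$\|x-x'\|_\infty+\rho\mathbf 1\{\sigma\ne\sigma'\}.$$
This gives the Hölder condition for small $c_0$. In each coordinate, the fraction of grid values within distance $t$ of a given value is comparable to $\min\{1,\max(t,\rho/b)\}$. The sign changes the mass of a ball by at most a factor of two. A ball of radius $t$ therefore has mass comparable to $\min\{1,\max(t,\rho/b)\}^d$, which gives doubling. ∎

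### D.2 Reduction to the sign of the test bag

Write $(x_i,\sigma_i)$ for the index of bag $i$, and put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation is at most $H$, and $H^2$ is subadditive over products. If a variable has the same law under both hypotheses, then $H^2$ is the expectation of the conditional $H^2$ given that variable. We also use
$$\frac{v^2}{w}\le(\sqrt{w+v}-\sqrt{w-v})^2\le\frac{2v^2}w,\qquad|v|\le w,\tag{D.2}$$
which holds because the middle expression equals $2v^2/(w+\sqrt{w^2-v^2})$.

Put a prior on models from Lemma 3. Let $P_\pm$ be the laws of the data and any revealed side information, given $\sigma_0=\pm1$. Since $|\widehat f-v|+|\widehat f+v|\ge2v$,
$$\mathbb E|\widehat f-c_0\rho^\beta\sigma_0|\ge c_0\rho^\beta\{1-H(P_+,P_-)\}.\tag{D.3}$$

**Lemma 4.** *Let $(z_x)_{x\in\mathcal X}$ be independent uniform signs. Independently draw and reveal uniform indices $(x_i,s_i)\in\mathcal X\times\{\pm1\}$. Set $\sigma_i=s_iz_{x_i}$ and generate the responses as in Lemma 3. Suppose that, given the indices, the bags are independent of $(z,Y_1,\dots,Y_n)$. If $n\rho^{2\beta}\le|\mathcal X|$, then every estimator satisfies*
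$$\mathbb E|\widehat f-c_0\rho^\beta\sigma_0|\ge\tfrac35c_0\rho^\beta.$$

*Proof.* The indices are independent of $\sigma_0$. Given the indices, only responses at site $x_0$ depend on $\sigma_0$. By (D.2), each contributes at most $2c_0^2\rho^{2\beta}$ to $H^2$. Their expected number is $n/|\mathcal X|$, so $H^2\le1/8$. Apply (D.3). ∎

### D.3 Proof of Theorem 2

Take $b=1$ and $A=\rho$. In each construction below, $u(x,-\sigma)=-u(x,\sigma)$ and every coordinate has absolute value $\rho$. Lemma 3 therefore applies for both values of $r$. By (D.2), the squared Hellinger distance between $1+\rho\psi$ and $1-\rho\psi$ is at most $\rho^2/2$.

**Response noise.** Take $G=4\lceil n^{1/(2\beta+d)}\rceil$ and $u(x,\sigma)=\rho\sigma z_x(1,\dots,1)$, with independent uniform signs $z_x$. Reveal $x_i$ and $s_i=\sigma_iz_{x_i}$. These determine $p_i$, so Lemma 4 gives risk at least $cn^{-\beta/(2\beta+d)}$.

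**Test-bag noise.** Take $G=4\lceil\sqrt m\rceil$ and $u(x,\sigma)=\rho\sigma(1,\dots,1)$, and reveal $x_0$. Only the test bag depends on $\sigma_0$, so $H^2\le m\rho^2/2\le1/32$. Equation (D.3) gives risk at least $cm^{-\beta/2}$.

**Unknown directions.** Take $u_j(x,\sigma)=\rho\sigma\epsilon_{xj}$, with independent uniform signs $\epsilon_{xj}$. Reveal every $x_i$ and the training signs $\sigma_1,\dots,\sigma_n$. Condition on these and on the fine cube, if any, that contains each point. Their joint law does not depend on $\sigma_0$.

The only informative data are then the positions, within fine cubes, of points from bags at site $x_0$. Different cubes are conditionally independent. Suppose cube $j$ contains $T_j$ such training points and $T_j'$ test points. On their rescaled positions define
$$\Phi\pm\Psi=\prod_{\text{training}}\{1\pm\rho\sigma_i\psi(y_{il})\},\qquad\Phi'\pm\Psi'=\prod_{\text{test}}\{1\pm\rho\psi(y_{0l})\}.$$
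After averaging over $\epsilon_{x_0j}$, the joint density is $\Phi\Phi'+\sigma_0\Psi\Psi'$. The left inequality in (D.2) and subadditivity give
$$\int\Psi^2/\Phi\le T_j\rho^2/2,\qquad\int\Psi'^2/\Phi'\le T_j'\rho^2/2.$$
By the right inequality, cube $j$ contributes at most
$$2\int\frac{\Psi^2}{\Phi}\int\frac{\Psi'^2}{\Phi'}\le\frac{\rho^4T_jT_j'}2$$
to $H^2$. Since $\mathbb E(T_jT_j')\le(n\rho^dm/D)(m/D)$, summing over the cubes gives
$$H^2(P_+,P_-)\le Cnm^2\rho^{4+d+\gamma}.$$
Take $G=\lceil C'(nm^2)^{1/(4+d+\gamma)}\rceil$, with $C'\ge4$ large enough that $H^2\le1/4$. Equation (D.3) gives the third term. The largest of the three bounds is at least a third of their sum. ∎

## E The critical exponent in $L^1$

### E.1 Matching joint moments

**Lemma 5.** *For every integer $K\ge1$ there is $C_K\ge1$ with the following property. Let $V\ge1$ be an integer, and let $t\ge1$ and $q\in(0,1)$ satisfy $qt^2\ge C_KV^K$. For each $w\in\{\pm1\}^V$ there is a probability measure $\nu_w$ on $[-1,1]^V$ such that*
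$$\mu_w=(1-q)\operatorname{Unif}\{\pm w/t\}+q\nu_w\qquad\text{and}\qquad\mu_*=(1-q)\delta_0+q\operatorname{Unif}[-1,1]^V$$
*have the same moments of total degree at most $K$.*

*Proof.* Let $L_\kappa$, $|\kappa|\le K$, be the tensor Legendre polynomials, orthonormal under the uniform law. There are at most $(2V)^K$ of them, and each involves at most $K$ coordinates. Put
$$\Delta_\kappa=\tfrac12\{L_\kappa(w/t)+L_\kappa(-w/t)\}-L_\kappa(0).$$
The linear term cancels. For a constant $B_K$ depending only on $K$, we thus have $|\Delta_\kappa|\le B_Kt^{-2}$ and $\|L_\kappa\|_\infty\le B_K$. Also $\Delta_0=0$.

Give $\nu_w$ the density
$$1-\frac{1-q}q\sum_\kappa\Delta_\kappa L_\kappa$$
with respect to the uniform law. It integrates to one and is nonnegative if $C_K\ge2^KB_K^2$. Orthonormality gives
$$\int L_\kappa\,d\mu_w=(1-q)L_\kappa(0)+q\mathbf 1\{\kappa=0\}=\int L_\kappa\,d\mu_*.$$
These polynomials span all polynomials of degree at most $K$. ∎

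### E.2 Proof of Theorem 3

**Parameters.** Decreasing $\delta$ strengthens the statement, so assume $\delta\le1/(2\beta+d)$. First fix an integer $K$ with
$$\delta K/4>(d+\gamma)/(2\beta+d).\tag{E.1}$$
Then fix a sufficiently small $\eta>0$ and set
$$b=\lceil n^\eta\rceil,\qquad G=\big\lceil(n/b^d)^{1/(2\beta+d)}\big\rceil,\qquad\rho=1/G,\qquad V=2b^d,$$
$$t=8bC_KV^K,\qquad q=\frac1{8bt},\qquad A=t\rho.$$
Then $qt^2=C_KV^K$ and $n\rho^{2\beta}\le(Gb)^d=|\mathcal X|$. For large $n$,
$$\rho,\ A=n^{-\frac1{2\beta+d}+O(\eta)},\qquad D=n^{\frac\gamma{2\beta+d}+O(\eta)},\qquad q=n^{O(\eta)}.\tag{E.2}$$
The constants in $O(\eta)$ may depend on $K$ but not on $\eta$. In particular, $G\ge4$ and $A\le1/4$ for large $n$.

**The prior.** Draw independent uniform signs $z_x$. Index the $V$ densities of each block by pairs $(x,s)$ with $s=\pm1$, and let $w=(sz_x)_{(x,s)}$. Given $z$, for every block and fine cube $j$, independently draw a vector from $\mu_w$ and multiply it by $A$. Its $(x,s)$ entry defines $u_j(x,\sigma)$ for $\sigma=sz_x$.

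Call $j$ *exceptional* for a block if its vector came from the component $\nu_w$. Otherwise $u_j(x,\sigma)=\epsilon\rho\sigma$ throughout that block, for a single sign $\epsilon$. Let $\mathcal E$ be the event that every block has at most $2qD$ exceptional cubes. By the Chernoff bound and (E.2),
$$\Pr(\mathcal E^c)\le G^de^{-qD/3}=o(1).$$
On $\mathcal E$ we have $|u(x,\sigma)|_1\le\rho+2qA\le2\rho$. For sites in one block we also have
$$|u(x,\sigma)-u(x',\sigma)|_1\le4qA\le\rho/b,\qquad|u(x,\sigma)-u(x',-\sigma)|_1\ge2\rho(1-2q)\ge\rho.$$
Lemma 3 shows that the model satisfies Assumption 1 with $r=1$ on $\mathcal E$. On $\mathcal E^c$, generate data by the same sampling rule.

**A reference experiment.** Reveal all indices $(x_i,s_i)$, including that of the test bag. Define a reference experiment by replacing every $\mu_w$ with $\mu_*$ and leaving the rule for the responses unchanged. Its bags carry no information about $z$, so Lemma 4 applies to it.

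The signs $z$, the indices, the responses, the fine-cube memberships, and the points outside the fine cubes have the same joint law in both experiments. Condition on all of them. The remaining positions are independent across pairs consisting of a block and a fine cube. If one such pair contains $T$ points, their rescaled joint density is
$$\mathbb E\prod_{l=1}^T\{1+U_l\psi(y_l)\}=\sum_{S\subseteq\{1,\dots,T\}}\mathbb E\Big(\prod_{l\in S}U_l\Big)\prod_{l\in S}\psi(y_l).$$
Here $U_l$ is the coefficient for this cube of the density that generated point $l$.

By Lemma 5, the terms with $|S|\le K$ agree in the two experiments. The products of $\psi$ are orthogonal in $L^2$ because $\int\psi=0$. Each remaining term of the difference has norm at most $2(A/2)^{|S|}\le A^{|S|}$. When $TA^2\le1$, the $L^1$ distance between the two conditional densities is therefore at most
$$\left\{\sum_{v>K}\binom TvA^{2v}\right\}^{1/2}\le(TA^2)^{(K+1)/2}.\tag{E.3}$$

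**Occupancy.** Since $A\ge\rho$, the number of block and cube pairs is
$$G^dD\le Cn^{(d+\gamma)/(2\beta+d)}.$$
The expected number $n_+\rho^d$ of bags per block grows as a power of $n$. With probability $1-o(1)$, every block has at most twice that many bags. On this event each $T$ is conditionally binomial with mean at most $\bar T=2n_+\rho^dm/D$. It exceeds $8(\bar T+\log^2n)$ with probability at most $e^{-8\log^2n}$.

By (E.2) and the assumption on $m$, with probability $1-o(1)$ all pairs satisfy
$$TA^2\le C\{nm\rho^dA^{2+\gamma}+A^2\log^2n\}\le n^{-\delta+O(\eta)}\le n^{-\delta/2},$$
provided $\eta$ is small enough. Summing (E.3) over the pairs and using (E.1) shows that the two joint laws of $z$ and the data have total variation distance $o(1)$. This holds uniformly over the allowed values of $m$.

**Conclusion.** Clipping an estimator to $[-c_0\rho^\beta,c_0\rho^\beta]$ can only reduce its loss, and the clipped loss is at most $2c_0\rho^\beta$. Lemma 4, the total variation bound, and $\Pr(\mathcal E^c)=o(1)$ give
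$$\mathbb E\big\{|\widehat f-c_0\rho^\beta\sigma_0|\,\mathbf 1_{\mathcal E}\big\}\ge\{3/5-o(1)\}c_0\rho^\beta.$$
The left side is at most the worst-case risk under Assumption 1. Finally,
$$\rho^\beta\ge c\,n^{-\beta(1-\eta d)/(2\beta+d)}.$$
The theorem follows with $\delta'=\eta d\beta/\{2(2\beta+d)\}$. ∎

### E.3 Proof of Corollary 1

We compare powers of $n$. The quantities
$$m^{-1/2},\qquad(nm)^{-1/(2+d+\gamma)},\qquad(nm^2)^{-1/(4+d+\gamma)}$$
decrease in $a$. They cross $n^{-1/(2\beta+d)}$ when $(2\beta+d)a$ equals $2$, $2+\gamma-2\beta$, and $2+\gamma/2-\beta$, respectively. Part 1 follows from Theorems 1 and 2 for $r=2$, and from Theorems 1–3 for $r=1$.

The second and third quantities both cross $m^{-1/2}$ at $a=2/(d+\gamma)$. If (5) holds, the third entry of $\rho_1$ is at most a constant times one of the first two, so Theorems 1 and 2 match up to logarithms. If (5) fails, Theorem 2 makes the risk polynomially larger than $m^{-\beta/2}$, and Theorem 3 makes it polynomially larger than $n^{-\beta/(2\beta+d)}$. This proves part 2. ∎
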